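# How Fast and How Communication Efficient? Tight Energy–Round Trade-offs for Decentralized Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Workers that train a model over a wireless network spend two resources: communication rounds and transmission energy. The GADMM framework of Elgabli et al. (2019) aims to save both by arranging the workers in a chain. We determine how much can be saved in the setting where its energy was evaluated: $N$ workers placed at random in a square, with energy proportional to squared distance. Let $K=\sqrt\kappa\log(1/\varepsilon)$, where $\kappa$ is the condition number and $\varepsilon$ is the target accuracy. For a schedule fixed in advance and an energy budget $aK$, with $a$ above a constant, we prove that the optimal number of rounds is
$$\Theta\Big(K+\frac{K\log N}{\log(1+a/\log N)}\Big).$$
For random schedules and $\kappa\ge\log^2N$, it is $\Theta(K+K/a)$, down to budgets far below those of any fixed schedule. The least product of energy and rounds is therefore $\Theta(K^2\log^2N)$ in the first case and $\Theta(K^2)$ in the second. Under GADMM's head and tail communication pattern, the least energy is $\Theta(NK)$ with one chain, $\Theta(K\log N)$ with a predetermined sequence of chains, and $\Theta(K)$ with suitably random chains. The lower bounds hold in the linear span model, with exact local minimization and messages of unlimited size.

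## 1. Introduction

Distributed learning asks $N$ workers to minimize the average of their local losses. When the workers communicate by radio, speed and energy are in conflict. A parameter server hears every worker in one round, but most workers must transmit over a long distance. Short hops are much cheaper, but information then needs many rounds to cross the network.

Elgabli et al. (2019) address this conflict with the Group Alternating Direction Method of Multipliers (GADMM). The workers form a chain, and those in odd and even positions take turns sending their models to their neighbors. A dynamic variant, D-GADMM, keeps replacing the chain, possibly according to a sequence agreed in advance. In their experiments, the workers are scattered over a square and charged for free-space transmission energy. There D-GADMM converges faster than ADMM with a server while using a small fraction of the energy. This raises the question of which combinations of rounds and energy can be guaranteed.

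We answer this question up to constant factors for smooth, strongly convex losses. For fixed schedules we obtain the whole trade-off curve, and for random schedules we obtain it over a wide range of budgets. Table 1 shows the low-energy end of each class. One consequence concerns the goal behind D-GADMM. Any fixed schedule that matches the $O(K)$ rounds of a server needs energy $N^{\Omega(1)}K$ in the worst case. Suitably random chains achieve $O(K)$ rounds and $O(K)$ energy together.

| Schedule | Least energy $E$ | Rounds at that energy |
|---|---|---|
| One chain, as in GADMM | $\Theta(NK)$ | $\Theta(NK)$ |
| Predetermined chains, as in D-GADMM | $\Theta(K\log N)$ | $\Theta(K\log N)$ |
| Any fixed schedule | $\Theta(K)$ | $\Theta(K\log^2N)$ |
| Random chains ($\kappa\ge\log^2N$) | $\Theta(K)$ | $\Theta(K)$ |
| Any schedule ($\kappa\ge N$, $K\ge16\sqrt N$) | $\Omega(K/\sqrt N)$ and $O(K\log^2N/\sqrt N)$ | $\Theta(K^2/E)$ at the upper value |

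*Table 1: Consequences of Theorems 1–3 in the unit square.*

## 2. Related Works and Contributions

**Decentralized Optimization.** Arjevani and Shamir (2015) and Scaman et al. (2017) prove lower bounds on rounds by splitting the tridiagonal quadratic of Nesterov (2004) among the workers. The bound $\Omega(NK)$ for a single chain follows from the argument of Scaman et al. Kovalev et al. (2021) treat networks changed by an adversary. In these works the network is given. Here the method chooses its links in every round and pays for their length.

**Communication Efficient Distributed Optimization.** Rabbat and Nowak (2004) analyze the energy of incremental methods in sensor networks. Ben Issaid et al. (2020) add censoring and quantization to GADMM, prove linear convergence, and measure energy numerically. Zhang et al. (2025) design mixing matrices that save energy, and Michelusi (2026) studies resource budgets for decentralized gradient descent. Nabli and Oyallon (2023) bound the number of link activations of an accelerated method. These results concern particular families of algorithms. Tyurin (2026) gives nearly matching time bounds for nonconvex problems on a graph with prescribed bandwidths. We know of no earlier matching bounds for energy and rounds jointly.

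**Energy and Latency of Aggregation.** For well-spread planar points and a constant number $H$ of hops, Clementi et al. (2004) show that connectivity needs total power of order $N^{1/H}$ in our normalization. Balister et al. (2011) study the energy–latency trade-off for computing one sum in a random network. Our trees follow their recipe of recursive partitioning with relays. The free-space planar case is critical, since the path-loss exponent equals the dimension. We know of no earlier lower bound for it that is tight when $H$ grows with $N$. Our proof weights each hop by the square root of its load, which is the critical weighting in planar branched transport (Bernot et al., 2009).

**Variance Reduction.** Woodworth and Srebro (2016) separate deterministic from randomized methods for finite sums. We adapt their idea of hiding the next part of the objective in the components that are reached last. We also use the direct-sum construction of Lan and Zhou (2018). Our algorithm combines the nested gradient estimator of Zhou et al. (2018) with the negative momentum of Allen-Zhu (2017), applied at every level.

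**Contribution.** We determine the optimal trade-off between energy and rounds for (i) fixed schedules and (ii) unrestricted schedules, and we find (iii) the least energy of methods that keep GADMM's communication pattern. The main lower bound combines a geometric inequality for merging paths with losses that force a fixed schedule to perform $\Omega(K)$ successive aggregations. The randomized upper bound uses an accelerated method whose aggregation trees have only a constant number of levels on average.

Section 3 defines the model and Section 4 describes the algorithm. Section 5 states the matching bounds, Section 6 applies them to chains, and Section 7 concludes. Complete proofs are in the appendices.

## 3. Problem Formulation

The workers solve
$$\min_\theta F(\theta),\qquad F(\theta)=\frac1N\sum_{n=1}^Nf_n(\theta),\tag{1}$$
where every $f_n$ is $\mu$-strongly convex and $L$-smooth. As in Scaman et al. (2017), the lower bounds take $\theta\in\ell_2$. The upper bounds hold in any dimension. Write $\theta^\star$ for the minimizer, $F^\star=F(\theta^\star)$, and $\kappa=L/\mu$.

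A method is **$\varepsilon$-accurate** if, for all such losses, some worker outputs $\hat\theta$ with
$$\mathbb E[F(\hat\theta)-F^\star]\le\varepsilon\,(F(0)-F^\star).\tag{2}$$
Throughout, $N\ge12$, $\kappa\ge2$, $\varepsilon\le1/2$, and $K=\sqrt\kappa\log(1/\varepsilon)\ge52$. Logarithms are natural unless a base is shown. All constants, including $c$ and $C$, are positive and absolute.

**Communication.** The positions $\xi_1,\dots,\xi_N$ are independent and uniform in $[0,1]^2$, and are known to the method. A method runs for $T$ rounds. In each round, a worker may send one message to a set of other workers. The energy of this transmission is the squared distance to the farthest recipient. Up to units, this is the free-space cost of Elgabli et al. at a fixed rate and bandwidth. Channels do not interfere, and a worker may receive several messages in a round, as a server does.

**Computation.** Every worker starts with the vector $0$. Between rounds, worker $n$ may form linear combinations of the vectors it holds. For any such vector $w$ and any $\rho\ge0$, it may also compute
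$$\nabla f_n(w)\qquad\text{and}\qquad\arg\min_\theta\Big\{f_n(\theta)+\frac\rho2\|\theta\|^2-\langle w,\theta\rangle\Big\}.\tag{3}$$
These operations are free and may be repeated. They include all primal and dual updates of GADMM. A message consists of vectors held by its sender. Our lower bounds allow any number of vectors per message, while our algorithms send only one.

**Schedules.** The schedule specifies who sends to whom in each round. It is **fixed** if it is determined by the positions and by $\mu,L,\varepsilon$. An unrestricted schedule may be random and may depend on the losses in any way. The **energy** of a method is the supremum, over the losses, of its expected total energy.

**Regular placements.** Put $r=1/(3\sqrt N)$. Call a worker *isolated* if all other workers are at distance at least $r$. Let $A$ be the set of isolated workers in the left third of the square, and let $B$ be the set of all workers in the right third. A placement is **regular** if $|A|,|B|\ge N/5$.

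Regularity fails with probability at most $2e^{-cN}$. Indeed, $\mathbb E|B|=N/3$ and $\mathbb E|A|\ge(1-\pi/9)N/3>0.21N$. A disc of radius $r$ contains at most nine points with mutual distances at least $r$. Moving one worker therefore changes either count by at most $19$, and McDiarmid's inequality applies.

## 4. Proposed Algorithm: Nested Accelerated Aggregation

The **main idea** of Nested Accelerated Aggregation (NAA) is to consult few workers often and many workers rarely. It has levels $j=0,\dots,J$, where $2^J\le\sqrt\kappa$. Level $j$ communicates once every $2^j$ steps, and only level $J$ must reach all workers. Set
$$u_j=2^{-j-2}+\frac1{2(J+1)},\qquad\gamma_j=\frac{6\sqrt\kappa\,u_j}{2^j},\qquad\gamma=\sum_{j=0}^J\gamma_j,\qquad b_j=\Big\lceil\frac{4^j}{u_j^2}\Big\rceil.\tag{4}$$
Let $M$ be the smallest multiple of $2^J$ that is at least $24\sqrt\kappa$. Thus $M\le25\sqrt\kappa$.

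One worker, called the root, stores vectors $y_j,z_j,g_j$ for each level. A *stage* starts from a point $\theta^0$, sets $y_j=z_j=\theta^0$ for all $j$, and performs the following four steps for $t=0,\dots,M-1$.

1) The root forms the *query point*
$$\bar z=\frac1\gamma\sum_j\gamma_jz_j,\qquad x=\frac{\bar z+\sum_j\gamma_jy_j}{1+\gamma}.\tag{5}$$
It puts $w_0=x$ and $w_j=y_j$ for $j\ge1$.

2) Every level $j$ such that $2^j$ divides $t$ refreshes its *gradient term*. Level $J$ sets $g_J=\nabla F(w_J)$. A level $j<J$ draws independent uniform workers $n_1,\dots,n_{b_j}$ and sets
$$g_j=\frac1{b_j}\sum_{i=1}^{b_j}\big[\nabla f_{n_i}(w_j)-\nabla f_{n_i}(w_{j+1})\big].\tag{6}$$

3) With $g=\sum_jg_j$, the root computes the *new iterates*
$$z^t=\bar z-\frac g{\mu\gamma},\qquad y^t=x+\frac{z^t-\bar z}{1+\gamma}.\tag{7}$$

4) Every level $j$ such that $2^j$ divides $t+1$ replaces $(y_j,z_j)$ by the average of the last $2^j$ pairs $(y^s,z^s)$.

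The stage returns $\theta^+=\frac1M\sum_ty^t$. NAA starts from $0$ and runs $\lceil\log_2(1/\varepsilon)\rceil$ stages, each from the output of the previous one. This takes $O(K)$ steps.

Only step 2 needs communication. It uses a tree that joins the root to the workers concerned. At most two downward passes deliver the query points, and one upward pass adds the replies. Define the *weight* of a tree as the sum of its squared edge lengths. A pass takes as many rounds as the depth of the tree, and its energy is at most the weight.

The samples come from shared randomness, so every worker knows when to transmit. For $J=0$ there is no sampling, and NAA is a deterministic accelerated gradient method.

## 5. Convergence Analysis and Lower Bounds

We begin with the two facts needed for the upper bounds.

**Lemma 1.** *A stage of NAA satisfies*
$$\mathbb E[F(\theta^+)-F^\star]\le\tfrac12\,(F(\theta^0)-F^\star).$$
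*Consequently, NAA is $\varepsilon$-accurate.*

**Lemma 2.** *Let $S$ be a set of at most $b$ workers, chosen independently of the placement, where $1\le b\le N$. Let $q\ge2$ and $h\ge1$ be integers, and put $I=\lfloor\log_{q^2}b\rfloor$. There is a tree containing $S$, rooted at the worker nearest the center of the square, such that*

*(i) its depth is at most $(I+1)h$;*

*(ii) its weight, averaged over the placement, is at most $3q^2(I+1)/h+81q\sqrt{b/N}$.*

The proofs are in Appendices A and B. In Lemma 1, a sampling error at level $j$ persists for $2^j$ steps. The vectors $y_j$ and $z_j$ stay fixed for the same period, and they supply the two negative terms that absorb this error.

For the lower bounds, we follow information through the schedule. A **walk** on $[s,t]$ is a sequence of workers $v_s,\dots,v_t$ such that, for $s<i\le t$, either $v_i=v_{i-1}$ or $v_i$ receives from $v_{i-1}$ in round $i$. An **itinerary of density $p$** is a sequence of worker sets $S_1,S_2,\dots$ with $|S_i|\ge pN$ and $S_i\cap S_{i+1}=\emptyset$. Its **progress** $\Lambda$ is the largest $k$ such that some walk on $[0,T]$ visits $S_1,\dots,S_k$ in this order.

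**Lemma 3.** *For any finite family of itineraries of density $p>0$, there are quadratic losses on which every $\varepsilon$-accurate method has expected progress at least $\sqrt p\,K/4-1$, on average over the family.*

For one itinerary of density $1/10$, the assumption $K\ge52$ gives
$$\mathbb E\Lambda-1\ge K/26.\tag{8}$$

**Lemma 4.** *Let the placement be regular. Suppose that, within $H$ consecutive rounds, at least half of the workers in $A$ have a walk to $B$. The energy spent in these rounds is at least*
$$\max\Big\{\frac1{90},\ \frac H{1440}\big(N^{1/(2H)}-1\big)^2\Big\}.\tag{9}$$

The proofs are in Appendices C and D. The idea of Lemma 4 is that walks can share a transmission only after traveling far enough to meet. Sharing becomes possible gradually, over about $\log N$ length scales, and the $H$ rounds must be divided among those scales.

To state the first main result, define
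$$\Psi(a)=1+\frac{\log N}{\log(1+a/\log N)}.$$
Concavity of the logarithm gives
$$\Psi(a)\ge\frac{\log^2N}a,\qquad\Psi(a/s)\le s\,\Psi(a)\quad\text{for }s\ge1.\tag{10}$$

**Theorem 1 (Fixed schedules).**

*(i) On every regular placement, an $\varepsilon$-accurate method with a fixed schedule and energy at most $aK$ satisfies*
$$a\ge c\qquad\text{and}\qquad T\ge cK\Psi(a).$$
*In particular, its energy $E$ satisfies $ET\ge cK^2\log^2N$.*

*(ii) For every $a\ge C$, NAA with $J=0$ has a fixed schedule with $T\le CK\Psi(a)$ whose energy, averaged over the placement, is at most $aK$.*

The proof is in Appendix E. For (i), we cut the schedule into intervals, each ending when half of $A$ has reached $B$. The next part of the objective is always assigned to the slower half. Lemma 3 then forces $\Omega(K)$ intervals, and Lemma 4 bounds the energy of each.

**Theorem 2 (Unrestricted schedules).**

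*(i) On every regular placement, an $\varepsilon$-accurate method with energy at most $aK$ satisfies*
$$T\ge cK(1+1/a).$$
*If $K\ge16\sqrt N$, it also satisfies $a\ge c/\sqrt N$.*

*(ii) Suppose that $\kappa\ge\log^2N$ and*
$$a\ge C\Big(\frac1{\sqrt\kappa}+\frac{\log^2N}{\sqrt N}\Big).$$
*Then NAA has a random schedule, independent of the losses, with $T\le CK(1+1/a)$ whose energy, averaged over the placement, is at most $aK$.*

The proof is in Appendix F. In both theorems, the upper bound on rounds holds for every placement. We may also run the algorithm with budget $a/100$, which changes only the constants by (10). Markov's inequality then shows that the budget $aK$ is met on at least $99\%$ of placements.

## 6. Extension to Chain Networks: GADMM and D-GADMM

A **chain method** works in iterations of two rounds. In each iteration, all workers are arranged in a chain. Those in odd positions transmit to their neighbors in the first round, and those in even positions do so in the second. The local computations are arbitrary within the model of Section 3.

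GADMM is a chain method for every choice of its penalty parameter. So is D-GADMM, if the exchange of variables with new neighbors is counted as one more iteration.

**Theorem 3.** *On every regular placement, the least energy of an $\varepsilon$-accurate chain method is*

*(i) $\Theta(NK)$, if it uses one chain fixed in advance;*

*(ii) $\Theta(K\log N)$, if it uses a sequence of chains fixed in advance;*

*(iii) $\Theta(K)$, if the chains are unrestricted and $\kappa\ge\log^2N$. Random chains independent of the losses attain this bound.*

*In each case, a method whose energy has the optimal order uses a number of rounds of that same order.*

The proof is in Appendix G. It embeds each level of a binary aggregation in a chain of constant weight.

Changing the chain in a predetermined way can therefore save a factor of order $N/\log N$ in energy, and no more. Randomness saves the remaining factor $\log N$. Any further saving requires that most workers stay silent in a typical iteration. These are worst-case statements, and in (i) and (ii) the hard losses depend on the chains. They do not conflict with good performance on particular datasets.

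## 7. Conclusions and Future Work

We determined the trade-off between energy and rounds in the wireless model used to evaluate GADMM. A single chain needs $\Omega(NK)$ of both resources. When $\kappa\ge\log^2N$, both can be reduced to $O(K)$. No method in the model uses asymptotically fewer rounds, and any further reduction in energy increases the rounds proportionally. Fixed schedules lose a factor $\Theta(\log^2N)$ in the best product of the two.

For unrestricted schedules, two ranges remain open. One is $\kappa<\log^2N$. The other consists of budgets below the threshold in Theorem 2(ii), where the unresolved window is a factor $O(\log^2N)$ wide when $\kappa\ge N$ and $K\ge16\sqrt N$. It would also be useful to account for interference, reception energy, and other path-loss exponents.

## Appendix A. Proof of Lemma 1

The weights in (4) satisfy $\sum_ju_j\le1$, $u_0\ge1/4$, and $u_j/2\le u_{j+1}\le u_j$. Hence
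$$\gamma^2\ge2\kappa,\qquad\gamma_{j+1}\le\gamma_j,\qquad b_j\gamma_j\gamma_{j+1}\ge9\kappa.\tag{11}$$

Call the steps $i2^j,\dots,(i+1)2^j-1$ a *block* of level $j$. For $j<J$, the vectors $w_j,w_{j+1},z_j$ are constant during such a block, and they are determined before its sample is drawn. Likewise, $w_J$ is constant during a block of level $J$. Define
$$\zeta_j=g_j-\nabla F(w_j)+\nabla F(w_{j+1})\qquad(j<J).$$
At every step we then have $g=\nabla F(x)+\sum_{j<J}\zeta_j$.

*One step.* Fix $t$, and write
$$P(v)=F(x)+\langle\nabla F(x),v-x\rangle,\qquad D_j=F(y_j)-P(y_j)\ge0.$$
By (5) and (7), $(1+\gamma)y^t=z^t+\sum_j\gamma_jy_j$. Since $P$ is affine and $F$ is smooth,
$$(1+\gamma)F(y^t)\le P(z^t)+\sum_j\gamma_j\big(F(y_j)-D_j\big)+\frac{L\|z^t-\bar z\|^2}{2(1+\gamma)}.\tag{12}$$
By (11) and convexity of the squared norm, the last term is at most
$$\frac{\mu\gamma}4\|z^t-\bar z\|^2\le\sum_j\frac{\mu\gamma_j}4\|z^t-z_j\|^2.$$
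Since $P(\theta^\star)\le F^\star$,
$$P(z^t)\le F^\star+\langle g,z^t-\theta^\star\rangle-\sum_{j<J}\langle\zeta_j,z^t-\theta^\star\rangle.$$
From $g=\mu\sum_j\gamma_j(z_j-z^t)$ we obtain
$$\langle g,z^t-\theta^\star\rangle=\sum_j\frac{\mu\gamma_j}2\Big(\|z_j-\theta^\star\|^2-\|z^t-\theta^\star\|^2-\|z^t-z_j\|^2\Big).$$
Young's inequality gives
$$-\langle\zeta_j,z^t-\theta^\star\rangle\le\frac{\mu\gamma_j}4\|z^t-z_j\|^2+\frac{\|\zeta_j\|^2}{\mu\gamma_j}-\langle\zeta_j,z_j-\theta^\star\rangle.$$

Substitute these bounds into (12). The terms $\|z^t-z_j\|^2$ have nonpositive total coefficients. With the Lyapunov function $V(y,z)=F(y)-F^\star+\frac\mu2\|z-\theta^\star\|^2$, we get
$$F(y^t)-F^\star\le\sum_j\gamma_j\big[V(y_j,z_j)-V(y^t,z^t)\big]+R_t,\tag{13}$$
where
$$R_t=\sum_{j<J}\Big(\frac{\|\zeta_j\|^2}{\mu\gamma_j}-\langle\zeta_j,z_j-\theta^\star\rangle\Big)-\sum_j\gamma_jD_j.$$

*The sampling error.* Conditioning on the history before the current sample of level $j$ shows that $\mathbb E\langle\zeta_j,z_j-\theta^\star\rangle=0$ and
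$$\mathbb E\|\zeta_j\|^2\le\frac1{b_j}\,\mathbb E\,\frac1N\sum_n\|\nabla f_n(w_j)-\nabla f_n(w_{j+1})\|^2.$$
Every convex $L$-smooth function $f$ satisfies
$$\|\nabla f(v)-\nabla f(x)\|^2\le2L\big(f(v)-f(x)-\langle\nabla f(x),v-x\rangle\big)$$
(Nesterov, 2004, Theorem 2.1.5). Thus $\frac1N\sum_n\|\nabla f_n(w_j)-\nabla f_n(x)\|^2\le2LD_j$ for all $j$, with a zero left side when $j=0$. This holds for every outcome, even though the current $x$ may depend on the samples in use. By (11),
$$\frac{\mathbb E\|\zeta_j\|^2}{\mu\gamma_j}\le\frac{4\kappa}{b_j\gamma_j}\,\mathbb E[D_j+D_{j+1}]\le\frac12\,\mathbb E[\gamma_jD_j+\gamma_{j+1}D_{j+1}].$$
Summing over $j<J$ gives $\mathbb ER_t\le0$.

*Telescoping.* The function $V$ is convex. By step 4, the sum of the $j$-th term of (13) over a block of level $j$ is at most $2^j\gamma_j$ times the decrease of $V(y_j,z_j)$ at the end of that block. Since $V\ge0$ and $\sum_j2^j\gamma_j\le6\sqrt\kappa$,
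$$\sum_{t=0}^{M-1}\mathbb E[F(y^t)-F^\star]\le6\sqrt\kappa\,V(\theta^0,\theta^0)\le12\sqrt\kappa\,(F(\theta^0)-F^\star).$$
The last inequality uses strong convexity. Dividing by $M\ge24\sqrt\kappa$ and using convexity of $F$ proves the lemma. ∎

## Appendix B. Method for Tree Construction: Proof of Lemma 2

Let $\nu(x)$ be the position of the worker nearest to a point $x$ of the square. For $s\le\sqrt2$, shrinking the square toward $x$ by the factor $s/\sqrt2$ gives a region of area $s^2/2$ within distance $s$ of $x$. If $x$ depends on the position of at most one worker, considering only the other $N-1$ workers gives
$$\mathbb E\|\nu(x)-x\|^2\le\int_0^2(1-v/2)^{N-1}\,dv=\frac2N.\tag{14}$$

For $i=0,\dots,I$, divide the square into $q^{2i}$ cells of side $q^{-i}$. We draw $I+1$ layers of segments.

- For $1\le i\le I$, layer $i$ joins the center of each cell of side $q^{-i}$ to the center of its parent cell.
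- Layer $I+1$ joins each worker in $S$ to the center of its cell of side $q^{-I}$.

A segment of layer $i$ has length at most $\lambda_i=q^{1-i}$, and $\lambda_i\ge N^{-1/2}$. Cut it into $k_i=\min\{h,\lceil\lambda_i\sqrt N\rceil\}$ equal pieces. Replace each piece $xx'$ by the edge $\nu(x)\nu(x')$. By (14), the expected weight obtained from one segment is at most
$$3k_i\Big(\frac{\lambda_i^2}{k_i^2}+\frac4N\Big)\le\frac{3\lambda_i^2}h+\frac{27\lambda_i}{\sqrt N}.$$

Since $q^{2I}\le b<q^{2I+2}$, the sum of $\lambda_i^2$ over the segments of any layer is at most $q^2$. The sum of $\lambda_i$ over all segments is at most
$$\sum_{i=1}^Iq^{i+1}+bq^{-I}\le3q\sqrt b.$$
The resulting graph therefore satisfies the weight bound in (ii). It joins every worker in $S$ to the root by at most $(I+1)h$ edges. A breadth-first tree, restricted to the paths leading to $S$, satisfies both claims. ∎

## Appendix C. Proof of Lemma 3

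Consider one itinerary first. Put $\sigma=p(L-\mu)/2$ and
$$f_n(\theta)=\frac\mu2\|\theta\|^2-\theta_1+\sum_{i:\,n\in S_i}\frac{\sigma N}{2|S_i|}(\theta_i-\theta_{i+1})^2.$$
Consecutive sets are disjoint, so the terms in the sum act on disjoint pairs of coordinates. Each has Hessian norm at most $2\sigma/p=L-\mu$. Thus $f_n$ is $\mu$-strongly convex and $L$-smooth.

The average loss is $F(\theta)=Q(\theta)-\theta_1$, where
$$Q(v)=\sum_{i\ge1}\Big[\frac\mu2v_i^2+\frac\sigma2(v_i-v_{i+1})^2\Big].$$
The optimality equations show that $\theta_i^\star$ is proportional to $e^{-\omega i}$, where $\omega>0$ and $2\cosh\omega=2+\mu/\sigma$. In particular,
$$\omega\le\sqrt{\mu/\sigma}\le2/\sqrt{p\kappa}.$$
Let $W_k$ be the space of vectors supported on the first $k$ coordinates. For $\theta\in W_k$, keeping only the terms with $i>k$ gives
$$F(\theta)-F^\star=Q(\theta-\theta^\star)\ge e^{-2\omega k}Q(\theta^\star)=e^{-2\omega k}(F(0)-F^\star).\tag{15}$$

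If $k\ge1$ and $n\notin S_k$, the Hessian of $f_n$ preserves $W_k$. The linear term also lies in $W_k$, so both operations in (3) preserve $W_k$.

Let $\Lambda_n(t)$ be the progress restricted to walks on $[0,t]$ that end at $n$. We have $n\notin S_{\Lambda_n(t)+1}$, since otherwise the endpoint would count as a further visit. Also, $\Lambda_n(t)\ge\Lambda_m(t-1)$ whenever $m=n$ or $m$ sends to $n$ in round $t$. By induction on $t\ge0$, all vectors held by $n$ after round $t$ and the subsequent computation lie in $W_{\Lambda_n(t)+1}$.

The output therefore lies in $W_{\Lambda+1}$, however the schedule was chosen. By (2), (15), and Jensen's inequality,
$$\varepsilon\ge\exp\big(-2\omega(\mathbb E\Lambda+1)\big).$$
This gives $\mathbb E\Lambda\ge\sqrt p\,K/4-1$.

For a family, give each itinerary its own copy of $\ell_2$ and add the losses. The support argument applies in each copy. The average loss is the same in every copy, so the overall relative error is the mean of the relative errors in the copies. Applying Jensen's inequality to this mean as well proves the claim. ∎

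## Appendix D. Proof of Lemma 4

Number the rounds $1,\dots,H$. Let $U\subseteq A$ be the set of workers that have a walk to $B$. Then $|U|\ge N/10$. Every worker in $U$ transmits at least once, over a distance of at least $r$. The energy $\mathcal E$ of these rounds therefore satisfies
$$\mathcal E\ge r^2|U|\ge1/90.$$

*Merging the walks.* A walk may wait, so we can require it to be in $B$ at time $H$. For every worker and time from which this is possible, fix one next move that keeps it possible. Follow these moves from each $n\in U$. Walks that meet then stay together.

Let $U_{t,v}$ be the set of $n\in U$ whose walk is at worker $v$ at time $t-1$. If this set is nonempty, let $\delta_{t,v}$ be the length of its common move in round $t$. Otherwise, put $\delta_{t,v}=0$. Moves of positive length with different pairs $(t,v)$ use different transmissions. Hence
$$\sum_{t,v}\delta_{t,v}^2\le\mathcal E,\qquad\sum_{t,v}|U_{t,v}|=H|U|.\tag{16}$$

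*One walk.* Let $s_t(n)$ be $r$ plus the distance traveled by the walk from $n$ up to time $t$. The sets $A$ and $B$ are at least $1/3$ apart, so $s_H(n)/s_0(n)\ge\sqrt N$. The inequality of arithmetic and geometric means gives
$$\sum_{t=1}^H\frac{s_t(n)-s_{t-1}(n)}{s_{t-1}(n)}\ge H\big(N^{1/(2H)}-1\big).\tag{17}$$

*One transmission.* Order the members of $U_{t,v}$ by their distances $d_1\le d_2\le\cdots$ from $v$. The open discs of radius $r/2$ around the first $i$ members are disjoint and lie in a disc of radius $d_i+r/2$. Comparing areas gives $r+d_i\ge r\sqrt i/2$. For $n\in U_{t,v}$ we have $s_{t-1}(n)\ge r+\|\xi_n-\xi_v\|$. Therefore
$$\sum_{n\in U_{t,v}}\frac1{s_{t-1}(n)}\le\frac2r\sum_{i=1}^{|U_{t,v}|}\frac1{\sqrt i}\le\frac4r\sqrt{|U_{t,v}|}.\tag{18}$$

Sum (17) over $n\in U$ and group the terms by $(t,v)$. Using (18), the Cauchy–Schwarz inequality, and (16), we get
$$|U|\,H\big(N^{1/(2H)}-1\big)\le\frac4r\sum_{t,v}\delta_{t,v}\sqrt{|U_{t,v}|}\le\frac4r\sqrt{\mathcal E\,H\,|U|}.$$
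Squaring and using $r^2|U|\ge1/90$ gives the second bound in (9). ∎

## Appendix E. Proof of Theorem 1

*Proof of statement (i).* Put $t_0=0$. Given $t_{j-1}$, let $t_j$ be the smallest $t\le T$ such that at least half of the workers in $A$ start a walk on $[t_{j-1},t]$ that ends in $B$. Suppose that this defines $t_1<\dots<t_m$ and then stops.

Define an itinerary as follows.

- Every set with an even index is $B$.
- For $1\le j\le m$, the set $S_{2j-1}$ consists of the workers in $A$ with no walk to $B$ on $[t_{j-1},t_j-1]$.
- The set $S_{2m+1}$ consists of the workers in $A$ with no walk to $B$ on $[t_m,T]$.
- Every later set with an odd index is $A$.

Each odd set contains more than half of $A$, so the itinerary has density $1/10$. Because the schedule is fixed, it does not change when we choose the losses of Lemma 3 for this itinerary.

Consider a walk that follows the itinerary. We claim that, for $1\le j\le m$, its visit to $S_{2j}$ occurs no earlier than $t_j$. By induction, it visits some $n\in S_{2j-1}$ no earlier than $t_{j-1}$. If it then reached $B$ before $t_j$, waiting at $n$ from time $t_{j-1}$ and following the same route would contradict the definition of $S_{2j-1}$. The same argument shows that it never visits $S_{2m+2}$. Thus $\Lambda\le2m+1$, and (8) gives
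$$m\ge K/52.$$

Lemma 4 applies to each of the $m$ disjoint intervals $(t_{j-1},t_j]$. Its first bound gives $aK\ge m/90$, so $a\ge c$.

At most a third of the intervals are longer than $3T/m$, and at most a third use energy above $3aK/m$. Some interval therefore has length $H\le3T/m$ and energy at most $156a$. Since $H(N^{1/(2H)}-1)\ge\frac12\log N$, the second bound of Lemma 4 yields
$$N^{1/(2H)}-1\le\frac{C_0\,a}{\log N}$$
for an absolute constant $C_0\ge1$. Consequently,
$$H\ge\frac{\log N}{2\log(1+C_0a/\log N)}\ge\frac{\Psi(a)-1}{2C_0}.$$
Together with $H\ge1$ and $T\ge mH/3$, this proves $T\ge cK\Psi(a)$. Taking $a=E/K$ and using (10) gives the bound on $ET$.

*Proof of statement (ii).* We first show that, for every $a'\ge1$, Lemma 2 with $b=N$ gives a spanning tree of depth $O(\Psi(a'))$ and mean weight $O(a')$.

If $a'\le4\log N$, take $q=2$ and $h=\lceil4\log N/a'\rceil$. The mean weight is $O(a')$. The depth is $O(\log^2N/a')$, which is $O(\Psi(a'))$ by (10).

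If $a'>4\log N$, take $h=1$ and $q=\lfloor\sqrt{a'/\log N}\rfloor\ge2$. The mean weight is $O(q^2\log N)=O(a')$. Since $q^4\ge1+(q+1)^2\ge1+a'/\log N$, the depth is at most
$$1+\frac{\log N}{2\log q}\le2\Psi(a').$$

NAA with $J=0$ makes $O(K)$ passes over this tree. Its mean energy is at most $C_1a'K$ for an absolute constant $C_1\ge1$. Choose $a'=a/C_1$ and apply (10). Accuracy follows from Lemma 1. ∎

## Appendix F. Proof of Theorem 2

*Proof of statement (i).* Use the itinerary $A,B,A,B,\dots$. Every change of side takes at least one round, so (8) gives $T\ge K/26$.

A walk attaining the progress $\Lambda$ travels a distance of at least $(\Lambda-1)_+/3$ in at most $T$ moves. Its moves use transmissions in different rounds. By the Cauchy–Schwarz inequality, the total energy is at least $(\Lambda-1)_+^2/(9T)$. Jensen's inequality and (8) give
$$aK\ge\frac{(K/26)^2}{9T}.$$
The two bounds together prove $T\ge cK(1+1/a)$.

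For the last claim, use the family of itineraries $\{n\},B,\{n\},B,\dots$, indexed by $n\in A$. They have density $1/N$. If the itinerary of $n$ has progress $\Lambda^{(n)}$, then $n$ transmits at least $(\Lambda^{(n)}-1)/2$ times. Each transmission costs at least $r^2$. When $K\ge16\sqrt N$, Lemma 3 gives
$$aK\ge\frac{r^2|A|}2\Big(\frac K{4\sqrt N}-2\Big)\ge\frac K{720\sqrt N}.$$

*Proof of statement (ii).* Take $J=\lfloor\log_4\min\{N,\kappa\}\rfloor$. Since $\kappa\ge\log^2N$,
$$2^{-J}\le\frac2{\sqrt N}+\frac2{\sqrt\kappa},\qquad2^{-J}\log N=O(1).\tag{19}$$
The two terms in the definition of $u_j$ give, respectively,
$$b_j\le4^{2j+2},\qquad\sqrt{b_j}\le2^{j+1}(J+1).\tag{20}$$

Use the trees of Lemma 2 with $q=2$ and a common value of $h$. For a level $j<J$, take $b=\min\{b_j,N\}$. By (20), one refresh takes $O((j+1)h)$ rounds and has mean energy
$$O\Big(\frac{j+1}h+\frac{2^j(J+1)}{\sqrt N}\Big).$$
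A refresh of level $J$ takes $O(h\log N)$ rounds and has mean energy $O(1+\log N/h)$.

Level $j$ is refreshed $O(K/2^j)$ times. Sum over the levels, using $\sum_j(j+1)2^{-j}\le4$ and (19). The method takes $O(Kh)$ rounds, and its mean energy is at most
$$C_2K\Big(\frac1h+\frac1{\sqrt\kappa}+\frac{\log^2N}{\sqrt N}\Big)$$
for an absolute constant $C_2$. With $h=\lceil2C_2/a\rceil$ and $C\ge2C_2$, this is at most $aK$. The number of rounds is $O(K(1+1/a))$, and accuracy follows from Lemma 1. ∎

## Appendix G. Proof of Theorem 3

*Lower bounds.* Every worker in $A$ transmits in every iteration. An iteration therefore costs at least $r^2|A|\ge1/45$, and every chain method satisfies
$$E\ge T/90.\tag{21}$$

In case (i), use the itinerary that alternates between the first and the last $\lfloor N/3\rfloor$ workers of the chain. A walk needs at least $N/3$ rounds to pass between these sets. By (8), $T\ge NK/78$.

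In case (ii), Theorem 1 gives $ET\ge cK^2\log^2N$. In case (iii), Theorem 2 gives $T\ge cK$.

Combining each of these bounds with (21) proves the three energy lower bounds. The same inequalities show that $T=\Theta(E)$ whenever $E$ has the stated order.

*A chain of constant weight.* We order the workers along a space-filling curve, as in Platzman and Bartholdi (1989). There is a surjection $\varphi:[0,1]\to[0,1]^2$ such that
$$\|\varphi(s)-\varphi(s')\|^2\le C_3|s-s'|$$
for an absolute constant $C_3$; Hilbert's curve is an example (see Steele, 1997). Choose a preimage of each position, and number the workers in increasing order of these preimages. The chain $1,2,\dots,N$ then has weight at most $C_3$. An iteration on any chain costs at most twice its weight.

Let worker $1$ be the root. A pass along this chain takes at most $N$ iterations. NAA with $J=0$ therefore proves the upper bound in (i).

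*Aggregation on changing chains.* Let $S$ be a set of workers containing the root. List its members in increasing order. Pair the first with the second, the third with the fourth, and so on. Starting from the chain $1,\dots,N$, move $n'$ to the position directly after $n$ for every pair $n<n'$.

The intervals $[n,n']$ are disjoint. The new chain therefore crosses each gap between consecutive preimages at most three times, and its weight is at most $3C_3$. In one iteration on this chain, each $n'$ passes its partial sum to its partner $n$. All other workers transmit the zero vector. Remove the workers $n'$ from $S$ and repeat, again starting from the chain $1,\dots,N$.

After $\lceil\log_2|S|\rceil$ iterations, the root holds the sum. Using the same chains in reverse order distributes a vector from the root. Each iteration has energy at most $6C_3$.

For (ii), run NAA with $J=0$ and let $S$ contain all workers. The chains are fixed in advance, and there are $O(K\log N)$ iterations.

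For (iii), choose $J$ as in Appendix F and let $S$ consist of the root and the workers being consulted. By (20), a refresh of a level $j<J$ takes $O(j+1)$ iterations. A refresh of level $J$ takes $O(\log N)$ iterations. By (19), the total number of iterations is
$$O\Big(K\sum_{j<J}(j+1)2^{-j}+K2^{-J}\log N\Big)=O(K).$$
Each has constant energy, which completes the proof. ∎
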